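\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}
\usepackage[noabbrev,capitalize]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}
\title{On the Inapproximability and Exact Complexity\\ of Time Disjoint Walks on Runways}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Time Disjoint Walks (TDW), $k$ trips must cross a digraph without stopping or colliding, and each trip may postpone its departure. Bayen, Goodman and Vinitsky solved the min-sum and min-max variants on oriented stars. They showed that min-sum TDW becomes NP-hard on \emph{runways}, where a directed path takes the place of the center of the star. We determine how far their positive results extend as the number $p$ of vertices on this path grows.

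For min-max TDW, known methods find the optimum when $p\le2$. We prove that already for $p=3$, no polynomial-time algorithm has additive error $k^{1/2-\epsilon}$ for any fixed $\epsilon>0$, unless $\mathrm P=\mathrm{NP}$. The exponent is tight: we achieve additive error $O(\sqrt k)$ for every fixed $p$, and $O(\sqrt k\log k)$ on all oriented trees. When $p$ is unbounded, we show that approximation within a factor of $4/3-\epsilon$ is NP-hard.

For min-sum TDW, a standard dynamic program takes $k^{O(p^2)}$ arithmetic operations. We show that the problem is W[1]-hard with parameter $p$, and that the Exponential Time Hypothesis rules out time $f(p)\,k^{o(p^2)}$.
\end{abstract}

\section{Introduction}
\subsection{Related work}
Time Disjoint Walks, introduced by Bayen, Goodman and Vinitsky~\cite{BGV}, models vehicles that can be held at their origins but never stop once they have left. Each of $k$ trips receives a delay and a walk, and no vertex may be visited by two trips simultaneously. One minimizes either the sum or the maximum of the arrival times.

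Besides their results on general DAGs, the authors of~\cite{BGV} locate a complexity boundary among networks so simple that every route is forced. Both objectives can be optimized in polynomial time on oriented stars, whereas the min-sum objective is NP-hard on runways. Their reduction uses a central path of unbounded length, and they leave the min-max objective on runways unclassified. This raises two questions. How long can the central path be before the star algorithm has no efficient successor? And how close to the optimum can one get beyond that point?

The closest earlier results come from scheduling. After a change of variables, a trip on a runway is a unit job with a release time that needs an interval of $p$ dedicated machines. Brucker and Kr\"amer~\cite{BK} give polynomial algorithms for several such problems with a fixed number of job types. Baptiste and Schieber~\cite{BS} handle release times and due dates when each job needs either one machine or all of them, and D\"urr and Hurand~\cite{DH} simplify their solution to a system of difference constraints. We recall in \cref{sec:easy} what these methods give for TDW.

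Hardness results are also known in neighboring models: direct routing in general networks~\cite{Busch}, two-way traffic on a path~\cite{DKL}, and disjoint walks in temporal graphs~\cite{Klobas,Kunz}. These models allow arbitrary networks, opposing traffic, or edges that appear and disappear. A runway has none of these features.

\subsection{Contributions}
Call a runway with $p$ central vertices a \emph{$p$-runway}. We prove three lower bounds, two of which have matching upper bounds. Throughout, $\epsilon>0$ is an arbitrary constant.
\begin{itemize}
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for min-max TDW on $3$-runways guarantees cost at most $\OPT+k^{1/2-\epsilon}$ (\cref{thm:additive}).
\item A polynomial-time algorithm for min-max TDW guarantees cost $\OPT+O(\sqrt k)$ on $p$-runways for each fixed $p$, and $\OPT+O(\sqrt k\log k)$ on every oriented tree (\cref{thm:alg}). Thus, if $\mathrm P\ne\mathrm{NP}$, the optimal exponent of the additive error is $1/2$ on every class that lies between $3$-runways and oriented trees.
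\item On runways of unbounded length, min-max TDW is NP-hard to approximate within $4/3-\epsilon$ (\cref{thm:ratio}).
\item Min-sum TDW on $p$-runways is W[1]-hard with parameter $p$. Under the Exponential Time Hypothesis (ETH) it has no $f(p)\,k^{o(p^2)}$-time algorithm (\cref{thm:sum}), so the exponent of the standard dynamic program has the right order.
\end{itemize}
The two objectives behave alike on stars, but they separate at $p=3$: one is still solvable exactly, while the other is hard even with polynomial additive error. All of our hard instances have polynomially bounded arc lengths.

\Cref{sec:prelim} translates TDW on trees into a scheduling problem, and \cref{sec:exact} treats exact algorithms. \Cref{sec:gap} develops a lemma that creates gaps, which \cref{sec:hard} applies twice. The approximation algorithm is in \cref{sec:alg}, and open problems are in \cref{sec:end}.

\section{Time Disjoint Walks on oriented trees}\label{sec:prelim}
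Intervals $[a,b]$ consist of integers, and $[b]:=[1,b]$.

\begin{definition}[Time Disjoint Walks~\cite{BGV}]
The input is a digraph with arc lengths $\lambda\colon E\to\Z_{\ge1}$ and $k$ demands $(s_i,t_i)$ on $2k$ distinct vertices, where $t_i$ is reachable from $s_i$. A solution gives trip $i$ a delay $d_i\in\Z_{\ge0}$ and a walk $W_i$ from $s_i$ to $t_i$. The trip is at $s_i$ at time $d_i$, follows $W_i$ at unit speed, and is absent from the network before and afterwards. Two trips may never be at one vertex at the same time. \emph{Min-sum TDW} minimizes $\sum_i(d_i+\lambda(W_i))$, and \emph{min-max TDW} minimizes $\max_i(d_i+\lambda(W_i))$.
\end{definition}

\begin{definition}[$p$-runways]
A \emph{$p$-runway} is an oriented tree consisting of a directed path on $p$ \emph{central} vertices and any number of leaves, each joined to a central vertex by one arc.
\end{definition}

We assume $k\ge2$. In an oriented tree each $W_i$ is a uniquely determined path, and there is a function $h\colon V\to\Z$ with $h(v)-h(u)=\lambda(u,v)$ on every arc. Define the \emph{slot} and the \emph{release time} of trip $i$ by
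\[
c_i:=d_i-h(s_i),\qquad r_i:=-h(s_i).
\]
The trip visits $v\in W_i$ at time $c_i+h(v)$. So a solution is precisely a choice of integers $c_i\ge r_i$ in which trips with intersecting paths get different slots. Trip $i$ arrives at time $c_i+h(t_i)$.

For either objective, some optimal solution has $c_i\in[r_i,r_i+k-1]$ for all $i$, because one of these $k$ slots is always unused by the other trips. We call the at most $k^2$ slots in these ranges \emph{useful}.

Our reductions use the translation in the opposite direction. A \emph{job} has a \emph{span} $[a_i,b_i]$, an integer release time $r_i$, and an integer due date $e_i$. The elements of spans are called \emph{positions}. A \emph{schedule} chooses slots $c_i\ge r_i$ that differ for jobs with intersecting spans. Its \emph{lateness} is $\max_i(c_i-e_i)$.

\begin{proposition}\label{prop:realize}
Suppose that all spans lie in an interval of $p$ positions, and that the integer $T$ satisfies
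\begin{equation}\label{eq:realize}
r_i+a_i\ge1\quad\text{and}\quad e_i+b_i\le T-1\qquad\text{for every job }i.
\end{equation}
Then there is a TDW instance on a $p$-runway, with one trip per job, whose solutions are the schedules and in which trip $i$ arrives at time $T+c_i-e_i$.
\end{proposition}
\begin{proof}
Create a central vertex $x_j$ for each position $j$, with arcs $(x_j,x_{j+1})$ of length $1$. For job $i$, add an arc $(s_i,x_{a_i})$ of length $r_i+a_i$ and an arc $(x_{b_i},t_i)$ of length $T-e_i-b_i$, where $s_i,t_i$ are new leaves. Taking $h(x_j)=j$ gives $h(s_i)=-r_i$ and $h(t_i)=T-e_i$.
\end{proof}

\section{The complexity of exact solutions}\label{sec:exact}
\subsection{Short runways in polynomial time}\label{sec:easy}
The following upper bounds use known methods. Part (i) is the argument of~\cite{DH} for the problem of~\cite{BS}, and part (ii) is a dynamic program over job types in the manner of~\cite{BK}.

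\begin{proposition}\label{prop:easy}
(i) Min-max TDW on $p$-runways with $p\le2$ is solvable in polynomial time. (ii) Min-sum TDW on $p$-runways is solvable with $k^{O(p^2)}$ arithmetic operations, once $h$ has been computed.
\end{proposition}
\begin{proof}
(i) We use binary search on the cost $T$. Trip $i$ needs a slot in the window $[r_i,\min(r_i+k-1,T-h(t_i))]$, and we reject $T$ if some window is empty. Renumber the useful slots as $1,2,\dots$. Among the trips whose windows lie in $[a,b]$, let $n_1(a,b)$, $n_2(a,b)$ and $n_{12}(a,b)$ count those that use only the first central vertex, only the second, and both. Let $z_b$ be the number of slots in $[b]$ reserved for trips of the last kind. By Hall's theorem, $T$ is achievable if and only if there are integers $z_0=0,z_1,z_2,\dots$ with
\[
n_{12}(a,b)\le z_b-z_{a-1}\le b-a+1-\max\{n_1(a,b),n_2(a,b)\}\qquad\text{for all }a\le b.
\]
The Bellman--Ford algorithm solves this system.

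(ii) The objective is $\sum_ic_i$ plus a constant. Group the trips into at most $P:=p(p+1)/2$ types according to the central vertices they use. By exchanging slots, we may assume that each type is served in order of release time. Scan the useful slots, and record how many trips of each type have been served. There are at most $(k+1)^P$ states per slot and $2^P$ transitions per state.
\end{proof}

\subsection{Min-sum Time Disjoint Walks needs a quadratic exponent}
We reduce from Bin Packing, which asks whether $n$ items of positive integer sizes fit into $m$ bins of capacity $C$.

\begin{theorem}[\cite{JKMS}; {\cite[Theorem 1.1]{BDW}}]\label{thm:bin}
Bin Packing with numbers written in unary is W[1]-hard with parameter $m$. Under ETH, Bin Packing with a fixed number $m$ of bins cannot be solved in time $2^{o(n)}C^{o(m)}$, where constant factors may depend on $m$.
\end{theorem}

The reduction stores $q^2$ bins on $O(q)$ central vertices, by making them the arcs of a complete bipartite graph. Two registers, each with $q$ states, remember the address of the bin that is being filled. We encode paths in an auxiliary DAG as tilings by intervals, an idea used by Marx~\cite{Marx} for precoloring extension.

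\begin{theorem}\label{thm:sum}
Min-sum TDW on $p$-runways is W[1]-hard with parameter $p$. Under ETH it cannot be solved in time $f(p)\,k^{o(p^2)}$ for any function $f$. Both statements hold with arc lengths $O(k)$.
\end{theorem}
\begin{proof}
We may assume that $m\ge2$ and that the total size is at most $mC$. Add unit items until it equals $mC$. Then put $q:=\lceil\sqrt m\,\rceil$ and add $q^2-m$ items of size $C$. Let $n$ now denote the new number of items, and let $S:=q^2C\ge n$ be their total size. The question is whether they split into $q^2$ groups of size exactly $C$.

\textbf{An auxiliary DAG.} There are six \emph{hubs} $\alpha,\beta,\gamma,\alpha',\beta',\gamma'$. For each $j\in[q]$ there is a left \emph{lane} and its mirror image, a right lane:
\[
\alpha\to u_j\to v_j\to w_j\to\gamma,\quad \beta\to v_j;
\qquad\qquad
\gamma'\to w'_j\to v'_j\to u'_j\to\alpha',\quad v'_j\to\beta'.
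\]
For all $j,j'\in[q]$ there is a \emph{bin arc} $w_j\to w'_{j'}$. Add a source $o$ with paths of $1,2,4$ arcs to $\alpha,\beta,\gamma'$, respectively. Add a sink $o'$ with paths of $1,2,4$ arcs from $\alpha',\beta',\gamma$. The inner vertices of these six paths are new. The DAG has $6q+16$ vertices, arranged in levels $0,\dots,9$ so that each arc advances one level. Write $X_j:=(u_j,v_j)$ and $Y_j:=(v_j,w_j)$.

A \emph{request} is a pair of hubs. A \emph{load} is the request $(\alpha,\alpha')$. On the left, a \emph{pass} is $(\alpha,\gamma)$ and a \emph{selection} is $(\beta,\gamma)$. Their mirror images are $(\gamma',\alpha')$ and $(\gamma',\beta')$.

\textbf{Tokens and requests.} We place \emph{tokens} with release times on the arcs. At time $1$, release $C$ tokens on each bin arc. Also release $S$ tokens on each $(\alpha,u_j)$, $n$ on each $(\beta,v_j)$, and $n+S-qC$ on each $(w_j,\gamma)$, and do the same on the mirror images of these arcs.

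Next, run the following script for each item in turn, where $s$ is the size of the item. Every instruction other than the load is carried out on the left and then mirrored on the right.
\begin{enumerate}
\item Supply one token to every $Y_j$. Issue $q-1$ selections.
\item Repeat $s$ times: supply one token to every $X_j$; issue one load; supply one token to every $Y_j$; issue $q-1$ passes.
\item Issue one selection.
\end{enumerate}
Number the requests $1,\dots,\tau$ in order, so that $\tau=2qn+(2q-1)S$. The release time of a supplied token is the number of the next request. In addition, request $t$ releases at time $t$ one token on each arc of the path from $o$ to its first hub, and of the path from its second hub to $o'$.

The total token counts form an $o$--$o'$ flow of value $\tau$. Indeed, inflow and outflow both equal $S$ at $u_j$, $n+S$ at $v_j$ and $w_j$, $qS$ at $\alpha$, $qn$ at $\beta$, and $qn+(q-1)S$ at $\gamma$. The right half is symmetric. Hence there are $k=9\tau\le36q^3C$ tokens.

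\textbf{The runway.} Number the vertices $1,\dots,6q+16$ by nondecreasing level, and let $p:=6q+15$. A token on the arc from vertex $a$ to vertex $b$ becomes a job with span $[a,b-1]$, the token's release time, and due date $\tau$. Apply \cref{prop:realize} with $T:=\tau+p+1$. The arc lengths are $O(k)$, and the min-sum cost is $k(p+1)+\sum_ic_i$.

The $\tau$ tokens that leave a given level all cover the number of the last vertex of that level, so they need distinct positive slots. Therefore $\sum_ic_i\ge9\tau(\tau+1)/2$, with equality exactly when all slots lie in $[\tau]$. We show that equality is achievable if and only if the items can be packed.

\textbf{From a schedule to a packing.} Suppose that all slots lie in $[\tau]$. By flow conservation, each position is covered by exactly $\tau$ tokens. So the tokens in each slot tile $[p]$, which means that they form an $o$--$o'$ path. The tokens leaving $o$ have release times $1,\dots,\tau$ and distinct slots in $[\tau]$, so each is scheduled at its release time. The same holds for the tokens entering $o'$. Hence the path in slot $t$ connects the hubs of request $t$.

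Say that a token is \emph{in stock} if it has been released but not yet used. Assume inductively that no $X$- or $Y$-token is in stock, on either side, just before the script for an item begins. After Step~1, exactly one such token remains on the left, say on $Y_j$. Likewise one remains on the right, say in lane $j'$. The next load must use these two tokens. It therefore also uses $X_j$ and the bin arc $(w_j,w'_{j'})$. Each of the following $q-1$ left passes needs an $X$-token, so they use the lanes other than $j$, once each. Again only a token on $Y_j$ remains, and the right side behaves in the same way. Consequently all $s$ loads of this item use the same bin arc, and Step~3 restores the inductive assumption. Since each bin arc has $C$ tokens, we obtain a packing.

\textbf{From a packing to a schedule.} Index the bins by $[q]^2$. For an item in bin $(j,j')$, let Step~1 leave the tokens in lanes $j$ and $j'$, and continue as above. Each lane carries one selection per item, and one load or pass per repetition of Step~2. It carries $qC$ loads in total. So the tokens released at time $1$ suffice. The $\tau$ resulting paths use all $9\tau$ tokens, and we give slot $t$ to the tokens of the $t$-th path.

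The reduction takes time polynomial in $m$ and $C$, and it has $p=O(\sqrt m)$ and $k=O(m^{3/2}C)$. Both claims follow from \cref{thm:bin}.
\end{proof}

\section{Approximation preliminaries}\label{sec:gap}
From now on we consider the min-max objective, whose optimal value we denote by $\OPT$. An algorithm has \emph{additive error} $g$ if its cost is always at most $\OPT+g$, and \emph{ratio} $\rho$ if its cost is always at most $\rho\cdot\OPT$.

A reduction that depends on the exact slots of individual jobs can be defeated by a little lateness. We therefore start from a problem that allows any number of slots at each point in time, and limits only their total.

\begin{definition}[Batching]
An instance has \emph{stations} $0,\dots,M-1$, a list of $n$ \emph{items}, and a positive integer $N\le n$. Each item has a span and a \emph{window}, which is an interval of stations. A \emph{batch at station $u$} is a set of items with pairwise disjoint spans whose windows all contain $u$. The instance is \emph{feasible} if the items can be partitioned into at most $N$ batches. Several batches may use the same station.
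\end{definition}

Given an instance and an integer $Q>N$, create the following jobs for each $g\in[0,Q-1]$.
\begin{itemize}
\item For each item, with window $[u,v]$, create a job with release time $(gM+u)Q$ and due date $(gM+v)Q$. These $n$ jobs form \emph{copy $g$}.
\item For each $j\in[gMQ,(g+1)MQ-N-1]$, create \emph{blocker $j$}, with release time and due date $j$.
\end{itemize}
There are at most $MQ^2+nQ$ jobs. We will choose their spans so that:
\begin{itemize}
\item[(S1)] The spans of two jobs in the same copy intersect if and only if those of their items do.
\item[(S2)] The span of blocker $j$ intersects that of every job $i$ (blocker or not) with $r_i-Q<j<e_i+Q$.
\end{itemize}

\begin{lemma}\label{lem:gap}
Assume (S1) and (S2). If the Batching instance is feasible, some schedule has lateness at most $N$. Otherwise every schedule has lateness at least $Q$.
\end{lemma}
\begin{proof}
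Suppose that the instance is feasible, and fix $g$. Split copy $g$ into at most $N$ batches. Give a batch at station $u$ the nominal time $(gM+u)Q$, and give blocker $j$ the nominal time $j$. Sort these batches and the $MQ-N$ blockers created for $g$ by nominal time, and assign them consecutive slots starting at $gMQ$. All of these slots precede $(g+1)MQ$.

Since $Q>N$, every nominal time has the form $gMQ+z$ with $0\le z<MQ-N$. A batch or blocker with this nominal time is preceded by the $z$ blockers of smaller nominal time, and by at most $N$ other batches and blockers. So its slot exceeds its nominal time by an amount in $[0,N]$. The nominal time of job $i$ lies in $[r_i,e_i]$. By (S1), we have a schedule of lateness at most $N$.

Now suppose that the instance is infeasible, but some schedule has $r_i\le c_i<e_i+Q$ for all $i$. If blocker $j$ shared a slot with job $i$, we would have $r_i-Q<j<e_i+Q$, contrary to (S2). So each blocker has a slot to itself. If a job of copy $g$ has slot $c$, then $\lfloor c/Q\rfloor-gM$ lies in the window of its item. Thus different copies use different slots, and by (S1) the jobs of one copy in one slot form a batch. Each copy therefore uses at least $N+1$ slots, and the schedule uses at least
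\[
Q(MQ-N)+Q(N+1)=MQ^2+Q
\]
slots. But all slots lie in $[0,MQ^2+Q-2]$, a contradiction.
\end{proof}

\section{Hardness of approximation}\label{sec:hard}
\subsection{Additive hardness with three central vertices}
We use the following restriction of 3SAT.

\begin{theorem}[Planar monotone rectilinear 3SAT~\cite{dBK}]\label{thm:planar}
Satisfiability is NP-hard for CNF formulas in which each clause has at most three literals, all positive or all negative, and which come with a crossing-free drawing of the following kind. The variables are disjoint segments of a horizontal line. The positive clauses are horizontal segments above the line, and the negative clauses are horizontal segments below it. Vertical legs join each clause to its variables.
\end{theorem}

In the next reduction, position $1$ represents the upper half of the drawing and position $3$ the lower half. Items at position $2$ pass truth values between them.

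\begin{lemma}\label{lem:three}
Batching is NP-hard when all spans lie in $[3]$ and $M$ is written in unary.
\end{lemma}
\begin{proof}
Take a formula as in \cref{thm:planar}. By repeating a literal and drawing its new leg beside the old one, we may assume that every clause has exactly three occurrences.

\textbf{Switches.} Go through the variables from left to right. For each variable, list its positive occurrences from left to right, then an extra element called its \emph{pivot}, and then its negative occurrences from left to right. Call the listed elements \emph{switches}, and number them $1,\dots,\nu$.

For each \emph{side} $\sigma\in\{1,3\}$ we define a partition $\Pi_\sigma$ of $[\nu]$. The parts of $\Pi_1$ are the positive clauses and, for each variable, the \emph{run} formed by its pivot and its negative occurrences. The parts of $\Pi_3$ are the negative clauses and, for each variable, the run formed by its positive occurrences and its pivot. Runs are intervals, and clauses on the same side of the drawing do not cross. Hence, for distinct parts $K,K'\in\Pi_\sigma$,
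\begin{equation}\label{eq:nest}
\text{if some element of $K'$ lies strictly between $\min K$ and $\max K$, then all do.}
\end{equation}

\textbf{Items.} Switch $j$ owns the four stations $j_a:=4j+a-5$ for $a\in[4]$, so $M=4\nu$. It is also an item, with span $\{2\}$ and window $[j_2,j_3]$. It is \emph{early} if its batch is at $j_2$, and \emph{late} if its batch is at $j_3$. Its \emph{good} station is $j_2$ for side $1$ and $j_3$ for side $3$.

Every other item belongs to a side $\sigma$, and is either a \emph{guest} with span $\{\sigma\}$ or a \emph{host} with span $[3]\setminus\{\sigma\}$. The parts of $\Pi_\sigma$ contribute the following items of side $\sigma$.
\begin{itemize}
\item A run $[i,l]$ contributes a guest with window $[j_3,(j+1)_2]$ for each $j\in[i,l-1]$, and one \emph{spare} guest with window $[i_1,l_4]$.
\item A clause $\{i<j<l\}$ contributes four hosts and seven guests. The hosts have windows $[i_1,i_4]$, $[j_1,j_4]$, $[j_1,j_4]$ and $[l_1,l_4]$. For each of $i,j,l$ there is a \emph{point} guest, whose window is the good station of that switch. Two \emph{connecting} guests have windows $[i_4,j_1]$ and $[j_4,l_1]$. Two spare guests have window $[i_1,l_4]$.
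\end{itemize}

Let $N$ be the total number of switches and hosts. All of these cover position $2$, so in a partition into at most $N$ batches, each batch contains exactly one of them. A host has room for one guest of its own side, and a switch has room for one guest of each side. Thus the instance is feasible if and only if the switches can be made early or late so that, on each side, the guests can be matched to distinct \emph{partners}. Here a partner of a guest is a switch whose chosen station lies in the guest's window, or a host of the same side whose window meets the guest's window.

\textbf{The parts of one side do not interact.} Each part $K\in\Pi_\sigma$ has as many guests as it has switches and hosts. We claim that in any such matching, the guests of $K$ take exactly the switches and hosts of $K$. Use induction on $\max K-\min K$. Any other possible partner of these guests belongs to a part $K'$ with an element strictly between $\min K$ and $\max K$. By \eqref{eq:nest} and induction, that partner is taken by a guest of $K'$. The claim follows by counting.

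\textbf{Runs.} A run can be matched if and only if none of its early switches is immediately followed in the run by a late one. Indeed, if $j$ is early and $j+1$ is late, the guest with window $[j_3,(j+1)_2]$ has no partner. If this never happens, match that guest to $j$ when $j$ is late, and to $j+1$ when $j$ is early. These partners are distinct, and the spare guest takes the remaining switch.

\textbf{Clauses.} A clause $\{i<j<l\}$ can be matched if and only if one of its switches is at its good station. If none is, the three point guests and the two connecting guests compete for four hosts. Conversely, let a switch at its good station take its point guest, and match the other two point guests to hosts. The two remaining hosts are at $i$ and $j$, both at $j$, or at $j$ and $l$. In each case they can take the connecting guests. The spare guests take the two remaining switches.

\textbf{Correctness.} Given a satisfying assignment, make all switches of true variables early and all others late. Then every part can be matched. Conversely, suppose that every part can be matched, and declare a variable true exactly when its pivot is early. Each positive clause has an early occurrence, and the run on side $3$ then forces the pivot of that variable to be early. Each negative clause has a late occurrence, and the run on side $1$ forces the pivot of that variable to be late. So all clauses are satisfied.
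\end{proof}

\begin{theorem}\label{thm:additive}
Fix $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for min-max TDW on $3$-runways has additive error $k^{1/2-\epsilon}$, even when arc lengths are written in unary.
\end{theorem}
\begin{proof}
Assume $\epsilon<1/2$. Take an instance from \cref{lem:three}, and put $m:=M+n$ and $Q:=(4m)^{\lceil1/\epsilon\rceil}$. In the construction of \cref{sec:gap}, let every job in a copy keep the span of its item, and give each blocker the span $[3]$. Then (S1) and (S2) hold, and \eqref{eq:realize} holds with $T:=MQ^2+3$. We obtain a TDW instance of polynomial size on a $3$-runway.

By \cref{lem:gap}, $\OPT\le T+N$ if the Batching instance is feasible, and $\OPT\ge T+Q$ otherwise. Since $k\le mQ^2$, we have
\[
N+k^{1/2-\epsilon}\le m+mQ^{1-2\epsilon}\le Q/2.
\]
An algorithm with the stated error would therefore distinguish the two cases.
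\end{proof}

\subsection{Multiplicative hardness on long runways}
In the last proof $T$ has order $MQ^2$, because all copies use the same central vertices. On a long runway we can instead move later copies toward the start of the central path, which makes $T$ linear in $Q$. Sliding blockers still carry the lateness from each copy to the next. For this we need a hard Batching instance with short windows.

Call an instance \emph{local} if $M=4$ and the positions are divided, from left to right, into three \emph{zones} $Z_2,Z_1,Z_0$ with the following property. Whenever an item has window $[u,v]$ and its span begins in $Z_y$ and ends in $Z_{y'}$,
\begin{equation}\label{eq:local}
v-1\le y\le u+1\qquad\text{and}\qquad v-2\le y'\le u.
\end{equation}
The next proof transmits truth values through opposing inequalities on prefix sums. A similar device is used in discrete tomography~\cite{DGM}.

\begin{lemma}\label{lem:local}
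Batching is NP-hard on local instances with polynomially many positions.
\end{lemma}
\begin{proof}
Satisfiability is NP-hard when each variable occurs at most three times~\cite{Tovey}. After eliminating pure variables and negating variables where necessary, each variable has exactly one negative occurrence and at least one positive occurrence. Number all occurrences $1,\dots,m$. For each $i\in[2m]$ we create three \emph{flexible} items:
\begin{center}
\begin{tabular}{c|ccc}
 & window & span begins in & span ends in\\\hline
$L_i$ & $[2,3]$ & $Z_2$ & $Z_1$\\
$B_i$ & $[1,2]$ & $Z_2$ & $Z_0$\\
$R_i$ & $[0,1]$ & $Z_1$ & $Z_0$
\end{tabular}
\end{center}

\textbf{Capacities.} The \emph{load} of a station at position $x$ is the number of flexible items at that station that cover $x$. For $x\in Z_y$ and $u\in\{y,y+1\}$, we may prescribe a \emph{capacity} $\kappa\in[0,6m]$. We do so by adding $6m-\kappa$ items with span $\{x\}$ and window $\{u\}$. These items and the flexible ones all satisfy \eqref{eq:local}.

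Put $N:=24m$. Each station will have capacity $0$ somewhere, so a solution must have exactly $6m$ batches at each station. A family of intervals splits into $6m$ disjoint subfamilies exactly when no position is covered more than $6m$ times. Hence the instance is feasible if and only if the flexible items can be assigned to stations in their windows with no load above a prescribed capacity.

\textbf{The outer zones.} Label the positions of $Z_2$ by $0,\dots,2m$ from left to right, and let $L_i$ and $B_i$ begin at label $i$. Label the positions of $Z_0$ by $0,\dots,2m$ from right to left, and let $B_i$ and $R_i$ end at label $i$. At label $i$ of $Z_2$, give stations $3$ and $2$ the capacities $\lceil i/2\rceil$ and $i$, respectively. At label $i$ of $Z_0$, give stations $0$ and $1$ the capacities $\lceil i/2\rceil$ and $i$.

Let $\ell_i,\beta_i,\rho_i\in\{0,1\}$ indicate that $L_i$ is at station $2$, that $B_i$ is at station $2$, and that $R_i$ is at station $1$. With all sums over $j\in[i]$, the capacities say that for each $i$,
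\begin{equation}\label{eq:prefix}
\sum\ell_j\ge\lfloor i/2\rfloor,\qquad
\sum\rho_j\ge\lfloor i/2\rfloor,\qquad
\sum\rho_j\le\sum\beta_j\le i-\sum\ell_j.
\end{equation}
For even $i$, all three sums must equal $i/2$. So exactly $m$ of the items $B_j$ go to each of the stations $1$ and $2$. Using odd $i$ as well, we find for each occurrence $o\in[m]$ that
\[
\ell_{2o-1}+\ell_{2o}=1,\qquad \rho_{2o-1}+\rho_{2o}=1,\qquad \ell_{2o-1}+\rho_{2o-1}\le1.
\]
Call $o$ \emph{chosen} if $\ell_{2o-1}=1$, and \emph{dropped} if $\rho_{2o-1}=1$. No occurrence is both. Conversely, every partition of $[m]$ into chosen and dropped occurrences comes from a solution of \eqref{eq:prefix}: it determines $\ell$, and we put $\beta_j=\rho_j=1-\ell_j$.

\textbf{The middle zone.} The zone $Z_1$ has one position for each clause, one for each positive occurrence, and an extra position at each end. The positions of the positive occurrences of one variable are consecutive. Let $I_o$ consist of the position of the clause containing $o$. If $o$ is positive, let $J_o$ consist of its own position. If $o$ is negative, let $J_o$ consist of the positions of all positive occurrences of its variable.

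Let $L_{2o-1}$ end just before $I_o$, and let $L_{2o}$ end at $I_o$. This pair contributes to the load of station $2$ in $Z_1$ as follows: $1$ before $I_o$, $1-\ell_{2o-1}$ on $I_o$, and $0$ after it. So at a clause position $x$, the load of station $2$ is a known constant minus the number of chosen $o$ with $x\in I_o$. Prescribe that constant minus one as the capacity. This requires each clause to contain a chosen occurrence.

Symmetrically, let $R_{2o}$ begin at the first position of $J_o$, and let $R_{2o-1}$ begin just after $J_o$. At the position $x$ of a positive occurrence, the load of station $1$ is a known constant minus the number of dropped $o$ with $x\in J_o$. Again prescribe that constant minus one. This requires at least one of any two complementary occurrences to be dropped.

The instance is thus feasible exactly when some set of occurrences meets every clause and contains no complementary pair, that is, when the formula is satisfiable.
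\end{proof}

\begin{theorem}\label{thm:ratio}
For every fixed $\epsilon\in(0,1/3)$, min-max TDW on runways is NP-hard to approximate with ratio $4/3-\epsilon$, even when arc lengths are written in unary.
\end{theorem}
\begin{proof}
Take an instance from \cref{lem:local} in which each zone has at most $w$ positions. Let $Q:=\lceil(w+N+1)/\epsilon\rceil$, and use the construction of \cref{sec:gap}. In copy $g$, place the positions of $Z_y$, in order, inside $(1-y-4g)Q+[1,w]$, and move the endpoints of the spans accordingly. Their order is preserved, so (S1) holds. Give blocker $j$ the span $[1-j,\,3Q+w-j]$.

Blockers whose indices differ by less than $Q$ have intersecting spans. Now consider a job of copy $g$ with span $[a,b]$, and let $u,v,y,y'$ be as in \eqref{eq:local}. Its release time is $r=(4g+u)Q$ and its due date is $e=(4g+v)Q$. The four inequalities in \eqref{eq:local} give
\[
1-r\le a\le 2Q+w-e,\qquad\quad Q+1-r\le b\le 3Q+w-e.
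\]
If $r-Q<j<e+Q$, it follows that $1-j\le b$ and $a\le3Q+w-j$. This proves (S2). The same bounds give $r+a\ge1$ and $e+b\le3Q+w$, which blockers also satisfy. So \cref{prop:realize} applies with $T:=3Q+w+1$ and $O(Q^2)$ central vertices.

By \cref{lem:gap}, it is NP-hard to distinguish $\OPT\le T+N$ from $\OPT\ge T+Q$. Finally,
\[
\frac{T+Q}{T+N}\ge\frac{4Q}{3Q+\epsilon Q}>\frac43-\epsilon.\qedhere
\]
\end{proof}

\section{Approximation algorithm}\label{sec:alg}
\subsection{Algorithm}
We now match the exponent of \cref{thm:additive}. Consider any oriented tree, and let $H$ be the subtree on its $p$ non-leaf vertices, rooted arbitrarily. Since the terminals are distinct, two trips intersect if and only if their paths in $H$ do. We use a standard fact: if each vertex of $H$ lies on at most $\omega$ of a given set of paths, the paths can be split into $\omega$ classes of disjoint paths. To see this, color them greedily in order of the depth of their top vertices. Any earlier path that meets the current path contains its top vertex.

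Set
\[
L:=\lceil\log_2\min(p,4k)\rceil+1,\qquad \Delta:=32L^2,\qquad B:=\big\lceil\sqrt{\Delta k}\,\big\rceil.
\]
For $b\in\Z$, \emph{block $b$} consists of the slots $[bB,(b+1)B-1]$. Given a target cost $T$, let $e_i:=\min(r_i+k-1,\,T-h(t_i))$. The linear program $\mathrm{LP}(T)$ has a variable $y_{ib}\ge0$ whenever block $b$ meets $[r_i,e_i]$. Its constraints are
\[
\sum_b y_{ib}=1\quad\text{for each trip }i,\qquad\quad
\sum_{i:\,v\in W_i}y_{ib}\le B\quad\text{for each }v\in H\text{ and each block }b.
\]
We call the last sum the \emph{load} of $v$ in block $b$. Only polynomially many blocks have variables, and we ignore the others.

\begin{algorithm}[h]
\caption{Assign trips to blocks, then lengthen the overloaded blocks.}\label{alg:blocks}
\begin{algorithmic}[1]
\State By binary search, find the least integer $T$ for which $\mathrm{LP}(T)$ is feasible.
\State Round a solution by \cref{lem:round}, so that each trip is assigned to one block.
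\For{each nonempty block $b$, in increasing order}
\State Let $\omega_b$ be its maximum load, and split its trips into $\omega_b$ classes of disjoint paths.
\State Give the classes consecutive slots, starting at $(b+1)B+\sum_{b'<b}\max(0,\omega_{b'}-B)$.
\EndFor
\State \Return the delays $d_i=c_i-r_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis on oriented trees}
The rounding step applies the method of Beck and Fiala~\cite{BF} to a dyadic decomposition.

\begin{lemma}\label{lem:round}
A solution of $\mathrm{LP}(T)$ can be rounded in polynomial time to a $0/1$ vector that assigns each trip to one block and has all loads at most $B+\Delta$.
\end{lemma}
\begin{proof}
For each trip, put a mark of value $+1$ on each of the two ends of its path in $H$. Put a mark of value $-1$ on its top vertex, and another on the parent of that vertex if there is one. Marks may coincide. The marks of trip $i$ in the subtree rooted at $v$ sum to $1$ if $v\in W_i$, and to $0$ otherwise.

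Number the at most $\min(p,4k)$ marked vertices in preorder. Each lies in at most $L$ dyadic intervals of this numbering. The marked vertices of a subtree form an interval, which is a disjoint union of at most $2L$ dyadic intervals. For a dyadic interval $D$, let $\sigma_i(D)\in[-2,2]$ be the sum of the marks of trip $i$ in $D$, and define
\[
F_{D,b}(y):=\sum_i\sigma_i(D)\,y_{ib}.
\]
Each load is a sum of at most $2L$ of these linear forms, and each variable occurs in at most $4L$ of them.

Suppose that $f>0$ variables are fractional. A trip with a fractional variable has at least two, so there are at most $f/2$ such trips. Fewer than $f/2$ forms contain more than $8L$ fractional variables. Hence there is a nonzero direction, supported on the fractional variables, that preserves these forms and all the sums $\sum_by_{ib}$. Move in this direction until another variable reaches $0$ or $1$, and repeat.

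A form changes only once it has at most $8L$ fractional variables, so it changes by at most $16L$ in total. Each load therefore changes by at most $32L^2=\Delta$.
\end{proof}

\begin{theorem}\label{thm:alg}
On an oriented tree with $p$ non-leaf vertices, \cref{alg:blocks} runs in polynomial time and solves min-max TDW with additive error $O\big(\sqrt k\,\log(2\min(p,k))\big)$.
\end{theorem}
\begin{proof}
An optimal solution with all delays below $k$ satisfies $\mathrm{LP}(\OPT)$, because the trips through one vertex have distinct slots. Feasibility is monotone in $T$, so the binary search finds some $T\le\OPT$.

Every block after $b$ starts at least $B+\max(0,\omega_b-B)\ge\omega_b$ slots after block $b$ starts. So different blocks receive disjoint sets of slots. If trip $i$ is assigned to block $b$, then $r_i<(b+1)B\le c_i$. The output is therefore a valid solution.

A block with $\omega_b>B$ contains more than $B$ trips, so there are at most $k/B$ such blocks. Each has $\omega_b-B\le\Delta$. Since $bB\le e_i$ for a trip $i$ in block $b$,
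\[
c_i<(b+2)B+\Delta k/B\le e_i+3B.
\]
Trip $i$ thus arrives by time $T+3B\le\OPT+O(L\sqrt k)$.
\end{proof}

\begin{remark}\label{rem:two}
Ratio $2$ is easy on oriented trees; compare the bounds for direct routing on trees in~\cite{Busch}. Let $\omega$ be the largest number of trips through one vertex, so that $\omega-1\le\OPT$. Color the paths with $\omega$ colors, and give trip $i$ the first slot $c_i\ge r_i$ that is congruent to its color modulo $\omega$. Every delay and every path length is then at most $\OPT$.
\end{remark}

\section{Conclusions}\label{sec:end}
We have determined how far the results of~\cite{BGV} for stars extend along a runway. If $\mathrm P\ne\mathrm{NP}$, exact polynomial-time algorithms for min-max TDW stop at two central vertices, and the optimal exponent of the additive error is $1/2$ from three central vertices up to arbitrary oriented trees. Min-sum TDW remains polynomial for every fixed number $p$ of central vertices, but under ETH the degree of the polynomial cannot be $o(p^2)$.

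Two questions remain. First, if $\mathrm P\ne\mathrm{NP}$, the approximation threshold for min-max TDW on runways lies between $4/3$ and $2$ by \cref{thm:ratio} and \cref{rem:two}, and we do not know its value. Second, we do not know whether the logarithm in \cref{thm:alg} is needed.

\end{document}
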